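# Covariate-Adaptive Randomization in Many Waves: Equivalence with Simple Randomization at the Same Propensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bugni and Gao (2023) show that the limit distribution of the saturated IV estimator of the local average treatment effect (LATE) depends on the randomization scheme only through the treatment propensity. We prove that, in trials enrolled in many waves, this invariance extends to the entire data set. Let $n$ i.i.d. participants arrive in $M$ equal waves. Assignment may depend arbitrarily on the covariates of the current wave and on earlier data. We require that each participant's probability of assignment to treatment, given her own covariates and the earlier waves, be a specified function bounded away from zero and one. Then adding a fraction $O(\sqrt{\log n/\min\{M,\sqrt n\}})$ of new participants and reordering the records produces a simply randomized sample, up to a total variation error $O(n^{-2})$. The constants depend only on the bound on the propensity. Hence, if $M/\log n\to\infty$, simple randomization with $(1+o(1))n$ participants matches the trial in every decision problem with bounded loss. Conversely, the trial matches simple randomization if it is supplemented by a simply randomized pilot of size $o(n)$. If $M/\log^2 n\to\infty$, it matches simple randomization with $(1-o(1))n$ participants without a pilot. The threshold $\log n$, and the rate for $M\le\sqrt n$, are sharp for estimation of the LATE at any fixed compliance rate.

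KEYWORDS: Covariate-adaptive randomization, imperfect compliance, comparison of experiments, propensity score, effective sample size.

JEL classification codes: C14, C44, C90

## 1 Introduction

This paper asks how much information covariate-adaptive randomization (CAR) adds to a randomized controlled trial (RCT), or removes from it, once the treatment propensity has been fixed.

The question comes from Bugni and Gao (2023), who study the LATE of Imbens and Angrist (1994) under CAR with imperfect compliance. Their Section 6 considers three design choices: the randomization scheme, the strata, and the propensity. Yet their Theorem 3.1 shows that the scheme has no effect on the limit distribution of the saturated IV estimator. Their Theorem 6.2 shows that a pilot randomized on coarse strata can be read as if it had used finer ones. These results suggest that only the propensity affects what can be learned. They are proved, however, for particular statistics, a fixed number of strata, and a fixed population with compliers in every stratum. Careful design is often advocated precisely where such approximations are doubtful: with many strata, many covariates, or few compliers.

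We give a finite-sample answer that involves no model and no particular estimator. We consider RCTs that enroll $n$ participants from one population in $M$ equal waves. The assignment mechanism within a wave is arbitrary, except that each participant must have a specified propensity, bounded away from zero and one, given her covariates and the earlier waves. Let $\varepsilon=\sqrt{\log n/\min\{M,\sqrt n\}}$ be small. We compare the RCT with simple randomization (SRS) at the same propensity, and we obtain three results.

First, the RCT can be *completed*. One can recruit $O(\varepsilon n)$ further participants, assign them, and reorder all records so that the result is almost exactly an SRS sample.

Second, the RCT and SRS can simulate one another. An SRS sample of size $(1+O(\varepsilon))n$ contains a subsample distributed almost exactly as the RCT, and the rule that selects it does not depend on the population. In the other direction, the RCT and an SRS pilot of size $O(\varepsilon n)$ yield an SRS sample of size $n$. Without the pilot, a fraction $O(\varepsilon+\log^2n/M)$ of the sample is lost. Lower bounds and procedures developed for i.i.d. data therefore carry over to these designs, with no loss of a constant factor in sample size.

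Third, about $\log n$ waves is the exact threshold for the completion result. For any fixed compliance rate and any $M\le\sqrt n$, we exhibit LATE problems in which a design gains or loses a fraction of order $\min\{1,\sqrt{\log n/M}\}$ of the sample.

The closest earlier results are efficiency bounds. Armstrong (2022) shows that no assignment rule based on covariates and past outcomes improves on the optimized i.i.d. bound. Bai, Liu, Shaikh, and Tabord-Meehan (2023) and Rafi (2023) obtain bounds for stratified designs at a given propensity. Li and Simchi-Levi (2026) characterize efficiency in sequential experiments through an average propensity. These results concern regular parameters near a fixed population. Ours hold in finite samples, uniformly over populations, for every decision problem with bounded loss, and in both directions. The results are not nested: several of those papers allow a single wave, and Section 5 shows that our conclusions fail in that case. Cytrynbaum (2026) studies the limits of covariate balance as the dimension grows. Pashley, Basse, and Miratrix (2021) justify analyzing one design as another when the second arises from the first by conditioning. Sabato and Hess (2016) emulate pool-based selection algorithms from a stream, in general at exponential cost.

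The proof borrows three ideas. Lemma A.1 modifies one coordinate at a time, in the spirit of McDiarmid's (1981) comparison of percolation models. Lemma A.3 reuses leftover randomness in geometrically scaled rounds, as in Peres (1992). The two-sided form of the conclusion is modeled on the random graph sandwiches of Kim and Vu (2004). The step that brings the cost down to a vanishing fraction is Lemma A.2, which pools the needs of many waves.

Section 2 gives the assumptions. Sections 3, 4, and 5 state the three results. Section 6 draws consequences for design, including designs with a single wave, and Section 7 concludes. The proofs are in the appendix.

## 2 Setup and notation

A participant has covariates $Z$, potential decisions $D(0),D(1)$, and potential outcomes $Y(0),Y(1)$. Her response to assignment $a\in\{0,1\}$ is $R(a)=(D(a),Y(D(a)))$. Let $Q$ be the distribution of $W=(Z,R(0),R(1))$. If she is assigned $A$, we observe the *record* $X=(Z,A,R(A))$. In the absence of defiers, the LATE is $\beta=E[Y(1)-Y(0)\mid C]$, where $C=\{D(0)=0,D(1)=1\}$.

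Sections 3 and 4 require only that $Z$ and $R(a)$ take values in standard Borel spaces. They impose no condition on moments, dimension, or $P(C)$.

The RCT has $M$ waves of $b$ participants, and $n=Mb\ge3$. We write $H_m$ for the list of records from waves $1,\dots,m$.

**Assumption 2.1.** For each wave $m$:

(a) $W_{m,1},\dots,W_{m,b}$ are i.i.d. with distribution $Q$ and independent of $H_{m-1}$.

(b) Given $H_{m-1}$, $(W_{m,j})_{j\le b}$, and $(A_{m,j})_{j<i}$, the probability that $A_{m,i}=a$ is a known measurable function
$$d_{m,i}\big(a\mid H_{m-1},(Z_{m,j})_{j\le b},(X_{m,j})_{j<i}\big).$$

**Assumption 2.2.** There are a known function $\pi(1|z)=1-\pi(0|z)$ and known constants $\rho\in(0,1/2]$ and $\delta\ge0$ such that:

(a) $\pi(a|z)\ge\rho$ for all $a$ and $z$.

(b) $|P(A_{m,i}=1\mid H_{m-1},Z_{m,i})-\pi(1|Z_{m,i})|\le\delta$ a.s., for all $m$ and $i$.

The introduction described the case $\delta=0$. Assumption 2.2(b) does not restrict the dependence among assignments within a wave. It does restrict the use of a later wave to correct imbalances left by an earlier one.

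**Example 2.1 (Stratified block randomization).** Each wave is block randomized within strata on which $\pi$ is constant. The strata may be arbitrarily many and may be chosen from earlier outcomes. If the number treated in each stratum is rounded at random without bias, then $\delta=0$.

**Example 2.2 (Symmetric balancing).** Split each wave into two groups by any method based on its covariates and on earlier waves, and toss a fair coin to decide which group is treated. Then $\pi\equiv1/2$ and $\delta=0$. This covers matched pairs (Bai, 2022), rerandomization with a symmetric criterion (Morgan and Rubin, 2012), exact optimization of a symmetric balance criterion, and minimization with equal allocation restarted in each wave.

Let $\mathcal E$ denote the experiment that observes $H_M$. Let $P_Q$ be the distribution of a record when $A$ is drawn from $\pi(\cdot|Z)$. The experiment $\mathrm{SRS}_N$ observes a draw from $P_Q^N$.

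Fix any class $\mathcal Q$ of populations on which the assumptions hold. With $\|\cdot\|$ denoting total variation distance, the deficiency of one experiment relative to another (Le Cam, 1964) is
$$\Delta(\mathcal E_1,\mathcal E_2)=\inf_\Gamma\,\sup_{Q\in\mathcal Q}\|\Gamma P^{\mathcal E_1}_Q-P^{\mathcal E_2}_Q\|,$$
where $\Gamma$ ranges over Markov kernels. If $\Delta(\mathcal E_1,\mathcal E_2)$ is small, data from $\mathcal E_1$ can be turned into data from $\mathcal E_2$ without knowing $Q$. Finally, define
$$\varepsilon=\delta+\sqrt{\frac{\log n}{\min\{M,\sqrt n\}}}.$$
Below, $\kappa_0>0$ and $\kappa<\infty$ are constants that depend only on $\rho$.

## 3 Completing the RCT

A *recruit* is a new participant drawn independently from $Q$ after the RCT has ended. Her assignment probability may depend on her covariates and on everything observed before her.

**Theorem 3.1 (Completion).** Let Assumptions 2.1 and 2.2 hold with $\varepsilon\le\kappa_0$. There are an integer $N$ with $n\le N\le(1+\kappa\varepsilon)n$ and a randomized procedure, neither depending on $Q$, with the following properties.

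(a) The procedure either reports failure, or assigns $N-n$ recruits and outputs a permutation of the $N$ records from the RCT and the recruits.

(b) For every $Q\in\mathcal Q$, the distribution of the output, counting failure as a separate value, is within $\kappa/n^2$ of $P_Q^N$ in total variation.

We make two comments. First, the conclusion is much stronger than approximate balance or a central limit theorem. In Example 2.2, the assignments in a wave may be a deterministic function of its covariates and a single coin. The whole RCT may therefore use only slightly more than $\log n$ random bits. After completion, no test can distinguish the sample from one with $N$ independent assignments.

Second, the idea of the proof is as follows. For each wave we construct a sequence of *partners*, assigned one at a time, such that the wave and its partners together form an SRS sample. This enlarges the wave by a constant factor, which is too costly. However, each partner's assignment probability is close to $\pi$ on average. If many waves ask for partners at once, their combined demand is close to SRS, so almost all of it can be met from an existing SRS sample. We obtain that sample by completing the later waves first.

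## 4 Comparison with simple randomization

**Theorem 4.1 (Equivalence).** Let Assumptions 2.1 and 2.2 hold with $\varepsilon\le\kappa_0$.

(a) With $N_+=\lceil(1+\kappa\varepsilon)n\rceil$, we have $\Delta(\mathrm{SRS}_{N_+},\mathcal E)\le1/n$. The kernel only selects and orders $n$ of the $N_+$ records.

(b) If $\mathcal E^+$ consists of $\mathcal E$ and an independent SRS pilot of size $\lceil\kappa\varepsilon n\rceil$, then $\Delta(\mathcal E^+,\mathrm{SRS}_n)\le1/n$.

(c) If $\delta=0$ and $N_-=\lfloor(1-\kappa\varepsilon-\kappa\log^2n/M)\,n\rfloor$ is positive, then $\Delta(\mathcal E,\mathrm{SRS}_{N_-})\le1/n$.

Composing a decision rule with these kernels gives the next result.

**Corollary 4.1 (Risk).** Under the same conditions, consider any loss that is a function of the decision and of $Q$, with values in $[0,1]$. For every rule based on $\mathcal E$ there is a randomized rule based on $\mathrm{SRS}_{N_+}$ whose risk differs by at most $1/n$ at every $Q\in\mathcal Q$. If the conditions of part (c) also hold and $\mathcal R$ denotes minimax or Bayes risk, then
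$$\mathcal R(\mathrm{SRS}_{N_+})-1/n\ \le\ \mathcal R(\mathcal E)\ \le\ \mathcal R(\mathrm{SRS}_{N_-})+1/n .$$

We note three features of these results. First, one kernel serves all decision problems. It preserves, up to $1/n$, the distribution of every LATE estimator, the size and power of every test, and the coverage of every confidence set.

Second, $\mathcal Q$, $\pi$, and the design may change with $n$, provided $\rho$ is fixed. Vanishing compliance, growing numbers of strata, and high-dimensional covariates are all allowed. Suppose that $\delta=0$ and $M/\log^2n\to\infty$, and that the SRS risk has the same limit for all sample sizes $(1+o(1))n$. Then every design satisfying our assumptions has that limiting risk.

Third, the kernels are explicit but take exponential time to evaluate. They compare the information in designs, and we do not propose them as algorithms.

## 5 How many waves are needed

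**Theorem 5.1 (Sharpness).** Fix $\pi_C\in(0,1]$. Let $n=Mb\to\infty$ with $1\le M\le\sqrt n$, and put $\bar\varepsilon=\min\{1,\sqrt{\log n/M}\}$. There is a sequence of RCTs satisfying Assumptions 2.1 and 2.2 with $\pi\equiv1/2$ and $\delta=0$ for which the following statements hold. All populations involved have finite second moments, no defiers, and $P(C|Z)=\pi_C$.

(a) There are classes $\mathcal Q_n$ on which the RCT determines $\beta$ exactly with probability tending to one, uniformly, while every estimator based on $\mathrm{SRS}_N$ with $N\le(1+\bar\varepsilon/32)n$ satisfies
$$\sup_{Q\in\mathcal Q_n}P(|\hat\beta-\beta|>1)\to1.\tag{5.1}$$

(b) There are classes $\mathcal Q_n$ on which $\mathrm{SRS}_n$ determines $\beta$ exactly with probability tending to one, uniformly, while (5.1) holds for every estimator based on the RCT and an SRS pilot of size at most $\bar\varepsilon n/32$.

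Thus, for $\delta=0$, parts (a) and (b) of Theorem 4.1 hold with $o(n)$ additional participants for all designs if and only if $M/\log n\to\infty$. For $M\le\sqrt n$ their rate is optimal up to a constant. Part (c) leaves a gap: $M/\log n\to\infty$ is necessary for a vanishing loss, and we prove that $M/\log^2n\to\infty$ is sufficient.

## 6 Implications for RCT design

For an RCT in many waves, Theorem 4.1 separates the three choices in Bugni and Gao (2023). The propensity can change the information in the data. The scheme and the strata change it by at most a vanishing fraction of the sample size. They still affect particular estimators, as those authors show, but any such gain can also be obtained by processing SRS data. If $\pi$ is estimated from an earlier pilot, the same statements apply conditionally on that pilot.

The theorem also bounds the advantage of a design with a single wave.

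**Theorem 6.1 (Transfer of LATE precision).** For each $b$, take a single-wave design on $b$ participants satisfying Assumptions 2.1 and 2.2 on a class $\mathcal Q_b$, with $\delta=0$ and $\rho$ fixed. Suppose it provides unbiased estimators $\hat\theta_Y$ of $\beta P(C)$ and $\hat\theta_D$ of $P(C)>0$. Put $\xi=\hat\theta_Y-\beta\hat\theta_D$, and suppose that
$$V_b(Q)=b\,\mathrm{Var}(\xi)/P(C)^2\in(0,\infty).$$
Let $b\to\infty$ and $M/\log b\to\infty$, with
$$\sup_{Q\in\mathcal Q_b}\left\{\frac{E|\xi|^3}{\sqrt M\,\mathrm{Var}(\xi)^{3/2}}+\frac{\mathrm{Var}(\hat\theta_D)}{M\,P(C)^2}\right\}\to0 .$$
Then, for some $N=(1+o(1))Mb$, there is a randomized estimator $\tilde\beta$ based on $\mathrm{SRS}_N$ such that $\sqrt{N/V_b(Q)}\,(\tilde\beta-\beta)$ converges in distribution to a standard normal, uniformly over $\mathcal Q_b$.

Under these conditions, the precision per participant that a design achieves at size $b$ is available under SRS once the sample is somewhat larger than $b\log b$. This holds however complex the class $\mathcal Q_b$ is.

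## 7 Conclusions

In an RCT with many i.i.d. waves and a specified propensity, the dependence among assignments is worth at most a vanishing fraction of the sample. About $\log n$ waves are needed for this to be true of every design, even when the only goal is to estimate the LATE. We leave open whether $\log^2 n$ can be replaced by $\log n$ in Theorem 4.1(c), and what the optimal rate is when $M>\sqrt n$.

## A Appendix

### A.1 Additional notation

We write $[k]=\{1,\dots,k\}$, and intervals such as $(k,L]$ contain integers only. Constants $\kappa_1,\kappa_2,\dots$ depend only on $\rho$. We use two standard inequalities.

*Chernoff.* If $B$ is a sum of independent Bernoulli variables with mean $\mu$, then $P(B\le\mu-t)\le e^{-t^2/(2\mu)}$ and $P(B\ge\mu+t)\le e^{-t^2/(2\mu+t)}$.

*Hoeffding–Azuma.* If $V_1,\dots,V_j$ are adapted and each lies in a fixed interval of length one, then each tail of $\sum_i(V_i-E[V_i\mid\text{past}])$ beyond $t$ has probability at most $e^{-2t^2/j}$.

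We also use the following fact. Suppose i.i.d. participants are assigned one at a time, with probabilities $f_i$ that depend on covariates and earlier records. Given the covariates, the earlier records, and $A_i=a$, the $i$th response has the distribution of $R(a)$ given $Z=Z_i$. Hence the records have density
$$\prod_i f_i(a_i)/\pi(a_i|z_i)\tag{A.1}$$
with respect to the product of copies of $P_Q$. This density does not involve $Q$.

### A.2 Auxiliary results

Assumptions 2.1 and 2.2 are in force throughout this section.

Fix a wave $m$ and positive integers $h\le b$ and $L$. Let $U=(H_{m-1},(Z_{m,i})_{i>h})$. We build a *list* of $L$ records in three steps.

1. Draw $T\subset[L]$ by including each position independently with probability $\rho$.
2. If $|T|\ge h$, put the first $h$ records of the wave, in order, in the first $h$ positions of $T$. Fill every position of $T$ that is still empty with a recruit assigned by $\pi$.
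3. Fill the positions $k\notin T$ in increasing order with recruits, called *partners*, assigned with probabilities $g_k(\cdot|z)$.

**Lemma A.1 (Partners).** The rules $g_k(\cdot|z)$ can be chosen as known functions of $U$, the set $T\cap(k,L]$, the covariates at those positions, and the records at positions before $k$, in such a way that:

(a) Given $U$, the list has distribution $P_Q^L$.

(b) If $Z$ is an independent draw of the covariates, then a.s.
$$\big|E[g_k(1|Z)\mid H_{m-1},Z,k\notin T]-\pi(1|Z)\big|\le\delta .$$

*Proof.* Fix $U$ and an arbitrary list $x_k=(z_k,a_k,r_k)$, $k\in[L]$. For any set $T$ and $k\in T$, let $d_k(a|T)$ be the assignment probability that step 2 implies at position $k$, evaluated on this list. If $|T|\ge h$ and $k$ is the $i$th element of $T$ with $i\le h$, this is $d_{m,i}$. Otherwise it is $\pi(a|z_k)$. It depends only on $U$, the covariates in $T$, and the records in $T$ before $k$.

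We define weights recursively in $k$. For $S\subset(k,L]$, let
$$\bar d_k(a|S)=\sum_{t\subset[k-1]}\Big\{\prod_{j<k}w_j(t\cup\{k\}\cup S)\Big\}\,d_k(a\mid t\cup\{k\}\cup S),$$
$$g_k(a|S)=\frac{\pi(a|z_k)-\rho\,\bar d_k(a|S)}{1-\rho},$$
$$w_k(T)=\begin{cases}\rho\,d_k(a_k|T)/\pi(a_k|z_k),&k\in T,\\[2pt](1-\rho)\,g_k(a_k\mid T\cap(k,L])/\pi(a_k|z_k),&k\notin T.\end{cases}$$
By induction, $g_k(\cdot|S)$ depends only on $U$, $x_1,\dots,x_{k-1}$, $z_k$, and $(z_j)_{j\in S}$. The rule in step 3 is $g_k(\cdot\mid T\cap(k,L])$, viewed as a function of $z=z_k$.

We claim that the weights are nonnegative and that
$$\sum_{t\subset[k]}\prod_{j\le k}w_j(t\cup S)=1\qquad\text{for all }S\subset(k,L].\tag{A.2}$$
This is trivial for $k=0$. Suppose it holds for $k-1$. Applying it to $S\cup\{k\}$ shows that $\bar d_k(\cdot|S)$ is a probability vector. Since $\pi\ge\rho$, so is $g_k(\cdot|S)$. Now split the sum in (A.2) according to whether $k\in t$, and apply the induction hypothesis to $S$. The sum equals
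$$\frac{\rho\,\bar d_k(a_k|S)+(1-\rho)\,g_k(a_k|S)}{\pi(a_k|z_k)}=1 .$$

By (A.1), given $U$, the pair consisting of $T$ and the list has density $\prod_{k\le L}w_k(T)$ with respect to counting measure times $P_Q^L$. Summing over $T$ and using (A.2) with $k=L$ proves (a).

For (b), integrate this density over $(a_j,r_j)$ for $j=L,L-1,\dots,k$. Each factor integrates to $\rho$ or $1-\rho$. Together with (A.2), this gives two facts conditional on $U$ and on $T\cap[k,L]=S'$, for any $S'$.

(i) The records before $k$ are i.i.d. $P_Q$ and independent of the covariates at positions $k,\dots,L$, which are also i.i.d.

(ii) Given all these variables, $T\cap[k-1]=t$ has probability $\prod_{j<k}w_j(t\cup S')$.

By (ii) with $S'=S\cup\{k\}$, the quantity $\bar d_k(1|S)$ is the conditional probability that position $k$ is assigned to treatment. By (i), its arguments have the same distribution under $S'=S$ as under $S'=S\cup\{k\}$. Therefore
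$$E[\bar d_k(1|S)\mid H_{m-1},Z_k=z,\,T\cap[k,L]=S]=P(A_k=1\mid H_{m-1},Z_k=z,\,T\cap[k,L]=S\cup\{k\}).$$
On the right, position $k$ holds either a member of the wave or a recruit assigned by $\pi$. Which one it holds is determined by $T$, which is independent of the wave. By Assumption 2.2(b), the right side is within $\delta$ of $\pi(1|z)$. Since $g_k-\pi=\rho(\pi-\bar d_k)/(1-\rho)$ and $\rho\le1/2$, averaging over $S$ proves (b). ∎

For $\lambda\ge1$, define
$$\Psi(G)=(1-\rho)G-\big(\delta G+3\sqrt{\lambda G}\big)/\rho .$$

**Lemma A.2 (Pooling).** Take $G$ consecutive waves. Let the *source* be an infinite i.i.d. $P_Q$ sequence, independent of the history at the end of these waves. There is a procedure, not depending on $Q$, that carries out steps 1 and 2 for each wave and fills each partner position with either the next unused source record or a recruit. It has the following properties.

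(a) Given the history before these waves, the concatenation of the $G$ lists is within $2GLe^{-\lambda}$ of $P_Q^{GL}$ in total variation.

(b) The number of source records used is determined by auxiliary draws that can be made in advance. It is at least $L\Psi(G)$ with probability at least $1-e^{-\lambda}$.

*Proof.* **Step 1: the procedure.** Carry out steps 1 and 2 with independent sets $T_m$. Let
$$\eta_j=\min\{1,(\delta+\sqrt{\lambda/j})/\rho\},$$
and draw independent $B_{k,j}\sim\mathrm{Bernoulli}(\eta_j)$ for $k\in[L]$ and $j\in[G]$.

Process the positions $k=1,\dots,L$ in order. Let $J$ be the set of waves whose position $k$ is still empty, and let $j=|J|$. Each $m\in J$ has a rule $g_{m,k}$, computed from its own list as in Lemma A.1. Put $\bar g=j^{-1}\sum_{m\in J}g_{m,k}$. Call $z$ *regular* if $\bar g(a|z)\ge(1-\eta_j)\pi(a|z)$ for both values of $a$. While $J$ is nonempty, do the following.

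- If $B_{k,j}=0$, take the next source record.
- If $B_{k,j}=1$, take a recruit. Assign her with probabilities $\{\bar g(a|z)-(1-\eta_j)\pi(a|z)\}/\eta_j$ if $z$ is regular, and by $\pi$ otherwise.
- Give the resulting record $(z,a,r)$ to wave $m\in J$ with probability $g_{m,k}(a|z)/\{j\,\bar g(a|z)\}$, or uniformly if $\bar g(a|z)=0$. Remove $m$ from $J$.

**Step 2: comparison with an ideal procedure.** Given the past, the pair consisting of the chosen wave and the record has a density with respect to counting measure times $P_Q$. At regular $z$ this density is
$$\frac{\bar g(a|z)}{\pi(a|z)}\cdot\frac{g_{m,k}(a|z)}{j\,\bar g(a|z)}=\frac1j\,\frac{g_{m,k}(a|z)}{\pi(a|z)} .$$
The right side is the density for an *ideal* step, which picks $m\in J$ uniformly and assigns a new recruit by $g_{m,k}$. The two procedures thus agree on all trajectories in which every covariate is regular. Their total variation distance is at most the probability that the ideal procedure meets an irregular covariate.

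In the ideal procedure, the order of service is independent of the data, and each wave receives its own partners exactly as in Lemma A.1. Later waves depend on earlier ones only through the histories $H_m$. By Lemma A.1(a), each list has distribution $P_Q^L$ given the earlier waves and their lists. The ideal concatenation therefore has distribution $P_Q^{GL}$.

**Step 3: irregular covariates.** Work in the ideal procedure and fix $(k,j)$. Condition on the indicators $1\{k\in T_m\}$ and on the order of service. These determine whether step $(k,j)$ occurs and, if it does, the set $J$. Condition also on the covariate $Z$ drawn at that step. It is independent of the functions $g_{m,k}$, because they involve no partner at position $k$.

Reveal the waves chronologically, each together with its set $T_m$, its step 2 recruits, and its partners before position $k$. For $m\in J$, the variable $g_{m,k}(1|Z)$ is adapted and lies in $[0,1]$. By Lemma A.1(b), its conditional mean is within $\delta$ of $\pi(1|Z)$. Hoeffding–Azuma gives
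$$P\big(|\bar g(1|Z)-\pi(1|Z)|>\delta+\sqrt{\lambda/j}\big)\le2e^{-2\lambda}.$$
If $\eta_j<1$, then outside this event $|\bar g-\pi|\le\rho\eta_j\le\eta_j\pi$ for both assignments, so $Z$ is regular. If $\eta_j=1$, every $z$ is regular. A union bound over the $GL$ pairs $(k,j)$ proves (a).

**Step 4: counting.** The number of source records used is a function of the sets $T_m$ and the variables $B_{k,j}$. It is at least
$$\sum_{m,k}1\{k\notin T_m\}-\sum_{k,j}B_{k,j}.$$
This is a sum of $2GL$ independent terms. Since $\sum_{j\le G}j^{-1/2}\le2\sqrt G$, its mean is at least $L\{(1-\rho)G-(\delta G+2\sqrt{\lambda G})/\rho\}$. It falls more than $\sqrt{GL\lambda}$ below its mean with probability at most $e^{-\lambda}$. As $\sqrt{GL\lambda}\le L\sqrt{\lambda G}/\rho$, part (b) follows. ∎

**Lemma A.3 (Iteration).** Take $M'$ consecutive waves, $h\le b$, and $\lambda\ge1$. Suppose that
$$\varepsilon_0=\delta+\sqrt{\lambda/M'}+\sqrt{\lambda/h}\le\rho^2/18 .$$
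There are an integer $N$ with $M'h\le N\le(1+10\varepsilon_0/\rho^3)M'h$ and a procedure, neither depending on $Q$, with the following properties. The procedure either fails, or assigns $N-M'h$ recruits and outputs a permutation of their records and the first $h$ records of each wave. Given the history before these waves, the output is within $4Ne^{-\lambda}/\rho$ of $P_Q^N$. Apart from assignments, the random choices of the procedure take finitely many values and determine the permutation.

*Proof.* **Step 1: sizes.** Set
$$L=\Big\lceil\frac{h+3\sqrt{\lambda h}}{\rho}\Big\rceil,\qquad G_1=\Big\lceil\rho M'+\frac{\delta M'+8\sqrt{\lambda M'}}{\rho^2}\Big\rceil,\qquad G_{r+1}=\max\{0,\lfloor\Psi(G_r)\rfloor\},$$
and let $N=G_1L$. Then $\rho L\le(1+4\varepsilon_0)h$ and $G_1\le(\rho+9\varepsilon_0/\rho^2)M'\le M'$. The bounds on $N$ follow. Since $\lambda\le h$, we also have $\rho L-\sqrt{2\lambda\rho L}\ge h$. Chernoff's inequality then gives $P(|T|<h)\le e^{-\lambda}$.

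We have $G_r\le(1-\rho)^{r-1}G_1$. Hence $G_r$ is eventually zero, $\sum_rG_r\le G_1/\rho$, and $\sum_r\sqrt{G_r}\le2\sqrt{G_1}/\rho$. Whenever $G_r\ge1$,
$$G_r-G_{r+1}\le\rho G_r+\big(\delta G_r+4\sqrt{\lambda G_r}\big)/\rho .$$
Summing over $r$ and using $G_1\le M'$ gives
$$G_1\le\rho\sum_rG_r+\big(\delta M'+8\sqrt{\lambda M'}\big)/\rho^2 .$$
By the choice of $G_1$, it follows that $\sum_rG_r\ge M'$.

**Step 2: the procedure.** Append $\sum_rG_r-M'$ artificial waves, each consisting of $h$ recruits assigned by $\pi$. Divide the waves chronologically into groups of sizes $G_1,G_2,\dots$.

Apply Lemma A.2 to the groups in reverse chronological order, and call the output for group $r$ the list $O_r$. The source for group $r$ is $O_{r+1}$, followed as needed by recruits assigned by $\pi$. For the last group, $O_{r+1}$ is empty. The final output is $O_1$.

**Step 3: the distribution.** Suppose that $O_{r+1}$ is within $\gamma_{r+1}$ of an i.i.d. $P_Q$ list, given the history at the end of group $r$. The construction of $O_r$ uses only that history, $O_{r+1}$, and new randomness. By Lemma A.2(a), $O_r$ is within $\gamma_{r+1}+2G_rLe^{-\lambda}$ of an i.i.d. list, given the history before group $r$. Thus $O_1$ is within $2Ne^{-\lambda}/\rho$ of $P_Q^N$.

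**Step 4: every record is used.** Declare success if $|T_m|\ge h$ for every wave and each group $r$ uses at least $G_{r+1}L$ source records. This event is determined by the auxiliary draws, so it can be checked before anyone is recruited. By Step 1 and Lemma A.2(b), it fails with probability at most $2e^{-\lambda}\sum_rG_r\le2Ne^{-\lambda}/\rho$.

On success, $O_r$ contains all of $O_{r+1}$, the first $h$ records of each wave in group $r$, and every recruit drawn for that group, each exactly once. Hence $O_1$ is the required permutation. Adding the failure probability to the bound in Step 3 completes the proof. ∎

**Lemma A.4 (Recruits from a pilot).** A procedure that assigns at most $u$ recruits can be run instead on an independent SRS pilot of size at least $(2u+8\lambda)/\rho$, with total variation error at most $e^{-\lambda}$.

*Proof.* This is rejection sampling. To obtain a recruit assigned by $f(\cdot|z)$, read pilot records in turn, and accept $(z,a,r)$ with probability $\rho f(a|z)/\pi(a|z)\le1$. Given the past, each record is accepted with probability $\rho$, and an accepted record has the required distribution. The number of acceptances is binomial with mean $\mu\ge2u+8\lambda$. It is below $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-\lambda}$. ∎

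### A.3 Proofs of results in Sections 3 and 4

Take $\lambda=3\log n$. Since $\varepsilon\ge n^{-1/4}$, choosing $\kappa_0$ small also makes $n$ large.

*Proof of Theorem 3.1.* If $b\ge\sqrt n$, then $M\le\sqrt n\le b$. Apply Lemma A.3 with $M'=M$ and $h=b$.

If $b<\sqrt n$, merge every $\lceil\sqrt n/b\rceil$ consecutive waves into one wave, of size $b'\in[\sqrt n,2\sqrt n]$. Complete the last merged wave with at most $2\sqrt n\le2\varepsilon n$ recruits assigned by $\pi$. Assumption 2.1 is preserved, and so is Assumption 2.2, by iterated expectations. There are at least $\sqrt n/2$ merged waves. Apply Lemma A.3 to them with $h=b'$.

In both cases $\varepsilon_0\le5\varepsilon$. Hence $N\le(1+\kappa\varepsilon)n$, and the error is at most $4Nn^{-3}/\rho\le\kappa/n^2$. ∎

*Proof of Theorem 4.1.* **Part (a).** We invert the completion. Let $x$ list the $n$ records of the RCT, followed by those of the recruits in order of recruitment. Let $\omega$ collect the other random choices of the procedure. On success the output is $y=\sigma_\omega x$, for a permutation $\sigma_\omega$.

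As in (A.1), on the success event $(x,\omega)$ has a density $\varphi(x,\omega)$ with respect to $P_Q^N$ times counting measure. It is the product of the ratios of assignment probabilities to $\pi$ and the conditional probabilities of the choices in $\omega$. All these factors are known functions of $(x,\omega)$, so $\varphi$ does not depend on $Q$. Since $P_Q^N$ is invariant under permutations, $(y,\omega)$ has density $\varphi(\sigma_\omega^{-1}y,\omega)$.

Define $\Gamma$ as follows. Given $y$, draw $\omega$ with probability proportional to $\varphi(\sigma_\omega^{-1}y,\omega)$, and return the first $n$ entries of $\sigma_\omega^{-1}y$. If all weights vanish, return the first $n$ entries of $y$. For every $Q$, this kernel is the conditional distribution of the RCT data given success and the output.

Let $\gamma=\kappa/n^2$. Failure has probability at most $\gamma$, so applying $\Gamma$ to the output reproduces the distribution of the RCT within $\gamma$. The output is itself within $\gamma$ of $P_Q^N$. Therefore
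$$\|\Gamma P_Q^N-P_Q^{\mathcal E}\|\le2\gamma\le1/n .$$
Any records beyond the first $N$ are discarded.

**Part (b).** Supply the $N-n$ recruits in Theorem 3.1 by Lemma A.4, and keep the first $n$ records of the output. Since $\lambda\le\varepsilon n$, the pilot is large enough once $\kappa$ is increased.

**Part (c).** If $b<\sqrt n$, merge waves as above, but now discard the incomplete last one. This loses at most $2\varepsilon n$ records and leaves at least $\sqrt n/4$ waves. Because $\log^2n/\sqrt n=O(\varepsilon)$, we may assume from now on that $M\le b$.

Lemmas A.3 and A.4 give the following operation, which we call a *move* $(M',h)$. It takes $M'$ consecutive waves and a pilot of at least $\kappa_1\varepsilon_0M'h$ records that are i.i.d. $P_Q$ given the history at the end of those waves. It returns $M'h$ records that are i.i.d. $P_Q$ given the history before those waves, up to an error $O(n^{-2})$. Each move below uses the latest waves not yet used, so its output can serve as the pilot for the next move.

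Choose $K=\lceil\kappa_2\lambda\rceil$ so that $2\sqrt{\lambda/K}\le\min\{\rho^2/18,\,1/(2\kappa_1)\}$. A move with $M',h\ge K$ then needs a pilot only half as large as its output. Let $\zeta=3\sqrt{\lambda/M}$, and proceed as follows.

1. Take the first record of each of the last $K^2$ waves. Since $\delta=0$, these are exactly i.i.d. $P_Q$ given the earlier history.
2. Make the moves $(K,\min\{2^jK,b\})$ for $j=1,2,\dots$, until $h=b$.
3. Make the moves $(2^jK,b)$ for $j=1,2,\dots$, as long as the current sample has fewer than $\kappa_1\zeta Mb$ records.
4. Make one move with all remaining waves and $h=b$.

The number of waves used in the first three stages is at most
$$K^2+K(1+\log_2b)+4\kappa_1\zeta M\le\kappa_3\,(\varepsilon+\log^2n/M)\,M .$$
For $\kappa$ large, $N_->0$ implies that this is at most $M/2$. In particular $K\le M\le b$, and the first three stages are feasible. The last move has $M'\ge M/2$, so $\varepsilon_0\le\zeta$ and its pilot is large enough. It returns at least $N_-$ records. There are $O(\log n)$ moves, so the total error is $O(n^{-2}\log n)\le1/n$. ∎

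### A.4 Proofs of results in Sections 5 and 6

*Proof of Theorem 5.1.* The populations use polynomial interpolation in the manner of Shamir's (1979) threshold scheme.

**Step 1: populations and design.** Let $Z=(S,V)$, where $S$ is uniform on $K=\lceil n^{1/4}\rceil$ strata and $V$ is independent and uniform on $[0,1]$. Independently of $Z$, a participant is a complier with probability $\pi_C$ and a never taker otherwise. Let $Y(0)=0$ and $Y(1)=f_S(V)$, where
$$f_s(v)=\beta_s+\sum_{j=1}^{r-1}\alpha_{s,j}\Big(v^j-\frac1{j+1}\Big).$$
The LATE is $\beta=K^{-1}\sum_s\beta_s$. In part (a), the class imposes $\beta_1=\dots=\beta_K$. In part (b), all coefficients are unrestricted. The integer $r$ is chosen in Step 3.

In each wave, the RCT tosses an independent fair coin for each stratum and gives all members of that stratum the resulting assignment. Assumptions 2.1 and 2.2 hold with $\pi\equiv1/2$ and $\delta=0$.

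**Step 2: fluctuations.** Let $u=\bar\varepsilon/16$. Let $m_s$ be the number of waves in which stratum $s$ is assigned to treatment, so that $2m_s-M$ is a sum of $M$ independent signs. A sum of $\ell$ signs has second moment $\ell$ and fourth moment at most $3\ell^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt\ell/2$ with probability at least $3/32$.

Split the signs into $B=\min\{M,\lfloor(\log n)/20\rfloor\}$ blocks of length $\lfloor M/B\rfloor$ and a remainder. The sum over the remainder is nonnegative with probability at least $1/2$. For large $n$,
$$B\sqrt{\lfloor M/B\rfloor}/2\ge\sqrt{BM/8}\ge uM,$$
and so
$$P(2m_s/M\ge1+u)\ge\tfrac12(3/32)^B\ge\tfrac12n^{-1/8}.$$
The $m_s$ are independent. Hence, with probability tending to one, some stratum has $2m_s/M\ge1+u$ and, by symmetry, another has $2m_s/M\le1-u$.

Let $\mu=\pi_Cn/(2K)$. Given the coins, the number of treated compliers in stratum $s$ has mean $(2m_s/M)\mu$ in the RCT. In $\mathrm{SRS}_N$ its mean is $(N/n)\mu$. In each experiment of the theorem, these counts are sums of independent Bernoulli variables with mean at most $3\mu$. Since $M\le\sqrt n$, the quantity $u^2\mu$ is at least a constant times $n^{1/4}$. By Chernoff's inequality, all $K$ counts are within $u\mu/8$ of their means with probability tending to one. None of these probabilities depends on the coefficients.

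**Step 3: recovery.** Call a stratum *complete* if it has at least $r$ treated compliers. In a complete stratum, interpolation determines $\beta_s$ almost surely. The following statements hold with probability tending to one.

For (a), let $r=\lceil(1+3u/4)\mu\rceil$. The RCT has a complete stratum, and so determines $\beta$. An SRS sample of size at most $(1+u/2)n$ has no complete stratum.

For (b), let $r=\lceil(1-u/4)\mu\rceil$. In $\mathrm{SRS}_n$ every stratum is complete, so $\beta$ is determined. The RCT together with a pilot of size at most $un/2$ has an incomplete stratum.

**Step 4: the lower bound.** Fix $n$. Draw the $\alpha_{s,j}$ independently from $N(0,\sigma^2)$. Independently, draw the common $\beta$ in (a), or each $\beta_s$ in (b), from $N(0,\nu^2)$. Condition on the covariates, assignments, and compliance types.

In an incomplete stratum, given $\beta_s$, the outcomes of the treated compliers have distribution $N(\beta_s\mathbf 1,\sigma^2\Phi\Phi')$, where $\Phi_{ij}=V_i^j-1/(j+1)$. The matrix $\Phi$ has at most $r-1$ rows, and its $r-1$ columns evaluate linearly independent polynomials. It therefore has full row rank almost surely. As $\sigma\to\infty$, the total variation distance between this distribution and $N(0,\sigma^2\Phi\Phi')$ tends to zero.

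By dominated convergence, we may thus replace the outcomes in incomplete strata by variables independent of all the $\beta_s$, at a cost that vanishes as $\sigma\to\infty$. After this replacement, and on the events in Step 3, $\beta$ contains a normal summand that has standard deviation at least $\nu/K$ and is independent of the data and of the other summands. On those events, any estimator is within one of $\beta$ with conditional probability at most $K/\nu$.

Letting $\sigma\to\infty$ and then $\nu\to\infty$ shows that the supremum in (5.1) is at least the probability of the relevant event in Step 3. This probability tends to one. ∎

*Proof of Theorem 6.1.* Run the design in $M$ independent waves, and let $\hat\beta=\sum_m\hat\theta_{Y,m}/\sum_m\hat\theta_{D,m}$, defined as zero if the denominator vanishes. When the denominator is nonzero,
$$\sqrt{\frac{Mb}{V_b(Q)}}\,(\hat\beta-\beta)=\frac{\sum_m\xi_m}{\sqrt{M\,\mathrm{Var}(\xi)}}\cdot\frac{M\,P(C)}{\sum_m\hat\theta_{D,m}} .$$
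The first factor is asymptotically standard normal by the Berry–Esseen theorem. The second tends to one in probability by Chebyshev's inequality. Both statements are uniform over $\mathcal Q_b$. With $n=Mb$ we have $\log n/M\to0$, so $\varepsilon\to0$. Let $\tilde\beta$ be $\hat\beta$ evaluated on the output of the kernel in Theorem 4.1(a). ∎
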